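# On the Complexity and Stability of Contrastive Divergence Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) is the standard rule for training restricted Boltzmann machines (RBMs). Sutskever and Tieleman used Brouwer's theorem to show that one-step CD with weight decay always has a fixed point. It has remained open whether CD approaches such a point, and whether any efficient method can find one. We answer both questions negatively for binary RBMs without biases, at every weight decay coefficient $\lambda>0$. Our contributions are: (1) a reduction under which *every* fixed point of CD encodes an equilibrium of a prescribed threshold network; (2) a fully connected RBM with one hidden unit, and a dataset, for which all fixed points are unstable, so that noiseless CD fails to converge from almost every initialization; (3) a proof that finding an approximate fixed point is PPAD-complete, even when the degree of the RBM, the number of training examples and the accuracy are constants.

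## 1 Introduction

Restricted Boltzmann machines are a basic model of unsupervised learning and the building block of deep belief networks [1, 2]. Their likelihood gradient involves an expectation under the model, which is intractable in general. Contrastive divergence [1] replaces this expectation by one step of Gibbs sampling started at the data.

Two lines of theory address this substitution. One gives conditions under which CD behaves well [3, 4, 5]; its sharpest results concern well-specified exponential families and sufficiently long chains. The other studies the one-step rule on RBMs. Sutskever and Tieleman [6] showed that this rule is not the gradient of any function, and that a specially designed regularizer can make it cycle. They also proved that it has a fixed point under a large class of regularizers, which includes ordinary weight decay.

Their theorem gives CD somewhere to converge to, but does not say that it gets there. Convergence is the first of the open questions about CD listed by Jiang et al. [4]. A single bad trajectory would settle little, since one could restart, change the optimizer, or solve the fixed point equations by other means. We therefore ask two questions that do not depend on the initialization. Is some fixed point always stable? Can some fixed point always be found efficiently?

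Our approach comes from imitation learning. Li and Zhang [7] showed that a learner who is evaluated on states generated by its own policy can be made to play a general-sum game against itself. In their reduction, the first step of a short episode decides which state is visited, and the second is charged according to the game. Additional costs force every approximate solution into a form that can be decoded. A Gibbs step has the same two stages: the current weights choose a hidden state, and the reconstruction from that state determines the charge to the weights.

**An overview of our results.** We first turn this analogy into a reduction from threshold networks to CD (Section 3). The main difficulty is that an RBM has no cost table for us to fill in. We control only its graph and its data, and we must exclude every unintended fixed point.

We then apply the reduction to a network with a single node. This gives a fully connected RBM with no stable fixed point (Section 4, Theorem 4).

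Finally, we apply it to Pure-Circuit [8]. This shows that computing the fixed point promised by [6] is PPAD-complete on bounded-degree RBMs (Section 5, Theorem 5). Further related works are in Appendix A, and all proofs are in Appendices B–E.

## 2 Preliminaries

**Basic definitions.** Let $\sigma(x)=1/(1+e^{-x})$ and $g(x)=\sigma(x)-\frac12$. The function $g$ is odd. Both functions act on vectors coordinatewise. The *product distribution with profile* $y$ draws independent bits with means $y_i$.

**Restricted Boltzmann machines.** An RBM is a bipartite graph with visible units $i$, hidden units $j$ and edge set $E$, together with weights $W\in\mathbb R^E$. All units take values in $\{0,1\}$, and there are no biases. The *field* of hidden unit $j$ at a visible vector $v$ is $f_j(v)=\sum_{i\sim j}W_{ij}v_i$.

**Contrastive divergence.** A dataset is a finite list of visible vectors, which we identify with its empirical distribution. One-step CD samples as follows, with coordinates drawn independently within each of steps 2–4.

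1. Draw $v$ from the dataset.
2. Draw $h_j\sim\mathrm{Ber}(\sigma(f_j(v)))$.
3. Draw the *reconstruction* $v'_i\sim \mathrm{Ber}(\sigma(\sum_{j\sim i}W_{ij}h_j))$.
4. Draw $h'_j\sim\mathrm{Ber}(\sigma(f_j(v')))$.

With weight decay $\lambda>0$, the expected update is
$$F(W)=G(W)-\lambda W,\qquad G_{ij}(W)=\mathbb E[v_ih_j]-\mathbb E[v'_ih'_j].$$
The *CD flow* is $\dot W=F(W)$, and *noiseless CD* is the iteration $W\leftarrow W+\eta F(W)$. A *fixed point* satisfies $F(W)=0$. An *$\epsilon$-fixed point* satisfies $\|F(W)\|_\infty\le\epsilon$.

**Proposition 1** ([6]). *A fixed point exists, and all fixed points lie in $\mathcal C=[-1/\lambda,1/\lambda]^E$.*

Indeed, $G/\lambda$ is continuous and takes values in $\mathcal C$.

**Threshold networks.** A *threshold network* is a directed graph with a proper two-coloring $\chi$, in which each node meets at most three arcs. Node $j$ carries an affine form
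$$\ell_j(s)=\tau_j+\beta_{jj}s_j+\sum_{j'\to j}\beta_{jj'}s_{j'}$$
with coefficients in $[-1,1]$. A vector $s$ with entries in $[0,1]$ is a *$\delta$-equilibrium at $j$* if
$$\ell_j(s)\ge\delta\ \Rightarrow\ s_j\ge1-\delta,\qquad \ell_j(s)\le-\delta\ \Rightarrow\ s_j\le\delta .$$

## 3 Reducing threshold networks to contrastive divergence

Section 3.1 explains the mechanism and the obstacle to using it. Section 3.2 gives the construction and its guarantees.

### 3.1 Is it enough to plant a fixed point?

Suppose hidden unit $j$ is on for all data except a rare class of sparse examples, its *probe*, on which it is on with probability $s_j$. A change in $s_j$ alters the reconstruction of the visible neighbors of $j$. It therefore moves the weights between those neighbors and other hidden units. A second hidden unit detects this movement if its own probe covers those neighbors. The probe of $j$ need not cover them, so influence can run in one direction only.

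This plants the equilibria of a network among the fixed points, but there may be other fixed points. A hidden unit could have slightly negative weights and almost never turn on. It could also specialize to its probe and ignore the remaining data. Such solutions could be stable and easy to find.

We exclude them with a large anchor block, a block that is silent in the data, and a sparse "kick" component. These play the role of the additional costs in [7].

### 3.2 The construction and its guarantees

**Constants.** Put $\kappa=\sigma(-3/\lambda)$. Fix positive rationals
$$\zeta\le\kappa/16,\qquad \gamma\le\zeta\kappa^5/120 .$$
We then choose a small rational $p>0$, and finally a large $N$ such that $\zeta N$ and $\gamma^2N$ are integers. Constants in $O(\cdot)$ depend only on these choices of $\lambda,\zeta,\gamma$. Terms $o(1)$ and $e^{-\Omega(N)}$ refer to $N\to\infty$ with $p$ fixed. All estimates are uniform over networks and weights.

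For $m\in\{1,2\}$ define
$$\psi_m(\omega)=\frac{g(m\omega)-g((m-1)\omega)}{\lambda+m\,g'(m\omega)} .$$
These functions are odd, and positive for $\omega>0$. By Lemma 6, we can fix $\omega_1,\omega_2,\omega_3>0$, depending only on $\lambda$, such that $\lambda\omega_r+g(2\omega_r)\le\frac14$ and the three vectors $(\omega_r,g(\omega_r),\psi_1(\omega_r))$ are linearly independent.

**The graph.** Each node $j$ becomes a hidden unit and *owns* the following blocks of visible units:

- an anchor block $T_j$ of size $N$ and a silent block $Z_j$ of size $\zeta N$, joined only to $j$;
- six *signal blocks* of size $\gamma^2N$, joined only to $j$, with target weights $\omega_B=\pm\omega_1,\pm\omega_2,\pm\omega_3$;
- for each arc $j'\to j$, one signal block of size $\gamma^2N$, joined to both $j$ and $j'$.

Thus visible degrees are at most $2$, hidden degrees are at most $2N$, and each hidden unit meets at most nine signal blocks. For a signal block $B$ joined to $m_B$ hidden units, put
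$$\mu_B=\tfrac12+\lambda\omega_B+g(m_B\omega_B),\qquad \psi_B=\psi_{m_B}(\omega_B).$$

**The gains.** Each signal block has a gain $d_B\ge0$. For the block of an arc $j'\to j$, choose $\omega_B\in\{\pm\omega_1\}$ and $d_B$ so that $d_B\psi_B=-\beta_{jj'}$. Then choose the other six gains of $j$ so that, summing over all signal blocks owned by $j$,
$$\sum_B d_B\omega_B=p\,\ell_j(\mathbf 1),\qquad \sum_B d_B\psi_B=-\beta_{jj},\qquad \sum_B d_B\,g(\omega_B)=-1. \tag{1}$$
Linear independence gives a signed solution of size $O(1)$. The three functions are odd, so a negative coefficient on $\omega_r$ is realized by the block with target $-\omega_r$. The third equation is used only in Section 4.

**The data.** The data distribution is a mixture of four product distributions, with the following profiles.

| Component | Mass | $T_j$ | $Z_j$ | Signal block $B$ owned by $j$ |
|---|---|---|---|---|
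| dense $D$ | $1-3p$ | $1$ | $0$ | $\mu_B/(1-3p)$ |
| kick $K$ | $p$ | $\gamma p$ | $0$ | $p$ |
| probe $Q_c$ with $c=\chi(j)$ | $p$ | $0$ | $0$ | $p^2d_B$ |
| probe $Q_c$ with $c\ne\chi(j)$ | $p$ | $\gamma p$ | $0$ | $0$ |

We round $\mu_B$ and $d_B$ to rationals with error at most $p^2$, keeping $d_B\ge0$. The $O(p^2)$ terms below absorb this rounding. The mixture is then the empirical distribution of a finite dataset. The *state* of node $j$ is its activation on its own probe,
$$s_j(W)=\mathbb E_{v\sim Q_{\chi(j)}}\,\sigma(f_j(v)).$$

The first guarantee rules out the unintended solutions of Section 3.1.

**Lemma 2.** *Let $p$ be sufficiently small and then $N$ sufficiently large. Suppose $W\in\mathcal C$ and $F(W)$ vanishes on the edges of $j$. Then $\mathbb E[1-\sigma(f_j)]\le e^{-\Omega(N)}$ under $D$, under $K$, under the probe of the other color, and under the reconstruction from any hidden state $h$.*

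The second identifies the solutions that remain.

**Proposition 3.** *Fix $\delta>0$. Let $p$ be sufficiently small and then $N$ sufficiently large, depending only on $\lambda$ and $\delta$. Suppose $W\in\mathcal C$ and $F(W)$ vanishes on the edges of $j$ and of its in-neighbors. Then:*

1. *for every unit $i$ in a signal block $B$ owned by $j$,*
$$W_{ij}=\omega_B+p\,\psi_B\sum_{j'\sim B}(1-s_{j'})+O(p^2);$$
2. *$s(W)$ is a $\delta$-equilibrium at $j$.*

Neither statement assumes that $W$ is close to a planted solution. The proofs are in Appendix B.

## 4 An RBM with no stable fixed point

**Technical challenges.** To rule out convergence from typical initializations, we must control the Jacobian at every fixed point. A fully connected RBM also has no sparsity pattern in which to embed a directed cycle.

**Our approach.** We use one node with $\ell(s)=\frac12-s$. The node inhibits itself in equilibrium, so every fixed point has $s$ near $\frac12$, where the probe is very sensitive to the weights. However, different signal blocks relax at different rates. The *eventual* response to a change in $s$ is governed by the second sum in (1), and the *immediate* response by the third. We have given these sums opposite signs, so the immediate response amplifies the change.

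**Theorem 4.** *For every $\lambda>0$ there are a fully connected RBM with one hidden unit, a dataset, and $\eta_0>0$ such that:*

1. *at every fixed point, the Jacobian $DF$ has a positive real eigenvalue;*
2. *for the CD flow, and for noiseless CD with any constant step size $\eta\in(0,\eta_0]$, all trajectories are bounded and the initializations that converge form a set of Lebesgue measure zero.*

In particular, an initialization drawn from any distribution with a density fails to converge with probability one. The proof is in Appendix C.

## 5 Computational hardness of finding fixed points

Theorem 4 concerns the CD dynamics, and another algorithm might still locate a fixed point. We therefore consider the following total search problem.

> **CD-FixedPoint**$(\lambda,\Delta,\epsilon)$.
> Input: a bipartite graph of maximum degree at most $\Delta$, and a dataset.
> Output: a rational $\epsilon$-fixed point.

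**Theorem 5.** *For every rational $\lambda>0$ there are constants $\Delta$, $M$ and $\epsilon>0$ such that* CD-FixedPoint$(\lambda,\Delta,\epsilon)$ *is PPAD-complete. It remains hard when every visible unit has degree at most two and the dataset has at most $M$ examples.*

The gates of Pure-Circuit are threshold conditions, so Proposition 3 applies to them. Each coordinate of $F$ depends only on a bounded neighborhood. This locality lets us keep the dataset and the accuracy constant. The details are in Appendix D.

**Discussion and comparison.** Table 1 places the two theorems next to earlier results. Theorem 5 applies to all algorithms. Unless PPAD is tractable, no choice of initialization, restarts, momentum or preconditioning finds an approximate fixed point in polynomial time.

| Result | Setting | Conclusion |
|---|---|---|
| [4, 5] | well-specified exponential families, long enough chains | consistency, with rates |
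| [6] | RBM, specially designed regularizer | CD can cycle |
| [6] | RBM, weight decay | a fixed point exists |
| Theorem 4 | one hidden unit, any $\lambda>0$ | all fixed points can be unstable |
| Theorem 5 | bounded degree, any rational $\lambda>0$ | finding a fixed point is PPAD-complete |

*Table 1: Results on the limiting behavior of CD.*

As in [7], the hardness concerns a single iterate and disappears for mixtures of iterates. Noiseless CD with $\eta=1/\lambda$, started in $\mathcal C$, stays in $\mathcal C$. Telescoping then gives $\|\frac1n\sum_{t<n}F(W_t)\|_\infty\le 2/n$. The same telescoping underlies herding [9].

## 6 Conclusion

The fixed point guaranteed for CD with weight decay need not be stable, and finding it is as hard as Brouwer's problem in general.

Our results concern one-step CD with $\lambda>0$ and no biases, and Theorem 4 concerns the noiseless dynamics. Some restriction on biases is necessary for hardness. If visible biases are trained without decay and no visible unit is constant in the data, zero weights with matched biases already form a fixed point. We do not settle decayed biases, longer chains, or the complexity of the problem on complete bipartite graphs. Our constants are far from practical sizes, and $\epsilon$ is obtained by compactness.

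# Appendix

## A Additional related works

**Failure modes of CD.** Fixed points of CD can differ from maximum likelihood estimates [10, 11], and the likelihood can deteriorate during training [12]. Recent work describes parameter drift caused by frozen Gibbs chains [13], and identifies explicit fixed points for structured data [14]. In Theorem 4 the parameters stay bounded, and the statement covers all fixed points at once.

**Hardness for RBMs.** Evaluating or sampling an RBM distribution is hard [15]. CD was designed to avoid these tasks, and on our instances its expected update can be computed efficiently. The hardness in Theorem 5 lies in solving the update equations.

**Learning on self-generated data.** Cheng et al. [16] relate dynamic regret under continuously varying losses to equilibrium problems. Li and Zhang [7] realize this hardness in a three-layer MDP, and we adapt their two-stage design. Our threshold networks are a signed variant of the threshold games of [17], and the gate encoding follows the style of [8].

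## B Deferred materials from Section 3

### B.1 Proof of Lemma 2

Fix $j$ and drop it from the notation. Write
$$a_i=\mathbb E[v_ih_j],\qquad n_i=\mathbb E[v'_ih'_j],\qquad t=\Pr(h'_j=1),$$
so that $\lambda W_i=a_i-n_i$. Let $\mathcal S$ be the set of signal units adjacent to $j$, so $|\mathcal S|\le9\gamma^2N$. We take $p$ small enough that $p^2d_B\le p$ for all $B$.

**Preliminary bounds.** We have $e^{-|w|}\le\sigma(x+w)/\sigma(x)\le e^{|w|}$. Hence, under a product distribution, conditioning on $j$ being on changes the odds of a visible bit by a factor in $[e^{-1/\lambda},e^{1/\lambda}]$. For a data component with profile $y$, this gives
$$\kappa\,y_i\,\mathbb E\sigma(f)\le \mathbb E[v_i\sigma(f)]\le y_i\,\mathbb E\sigma(f)/\kappa. \tag{2}$$
Given $h$, a reconstructed bit has odds in $[e^{-2/\lambda},e^{2/\lambda}]$. Therefore
$$\kappa\le\mathbb E[v'_i\mid h]\le1-\kappa,\qquad \kappa t\le n_i\le(1-\kappa)t. \tag{3}$$
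On $Z$ we have $a_i=0$, so $\lambda W_i\le-\kappa t$ there.

**Step 1: the anchor weights are equal.** Suppose $W_i>W_{i'}$ with $i,i'\in T$. Let $f_0$ be the field without these two units.

Within each data component, $v_i$ and $v_{i'}$ have a common mean $y$. That component contributes its mass times
$$y(1-y)\,\mathbb E[\sigma(f_0+W_i)-\sigma(f_0+W_{i'})]$$
to $a_i-a_{i'}$. Since $y=1$ or $y\le p$, we get $a_i-a_{i'}\le p(W_i-W_{i'})$.

Given $h$, the reconstruction means satisfy $r=\sigma(W_ih_j)\ge r'=\sigma(W_{i'}h_j)$. The contribution to $n_i-n_{i'}$ is
$$r(1-r')\,\mathbb E\sigma(f_0+W_i)-r'(1-r)\,\mathbb E\sigma(f_0+W_{i'})\ge0 .$$
So $\lambda(W_i-W_{i'})\le p(W_i-W_{i'})$, which is false for $p<\lambda$.

Let $w$ be the common weight on $T$. By symmetry, $a_i$ also has a common value $A$ on $T$.

**Step 2: a common scale.** Let $s_D$, $s_K$ and $s'$ be the activations of $j$ under $D$, under $K$ and under the probe of the other color. Let $d$ be the largest gain owned by $j$. Put
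$$\alpha=(1-3p)s_D,\qquad b=p(s_K+s'),\qquad u=\gamma^2p^3d\,s_j,\qquad z=A+t+u .$$
By (2), $A\ge\alpha+\kappa\gamma pb$. For $i\in\mathcal S$, (2) also gives
$$a_i\le\alpha+\frac{pb}{\kappa}+\frac{u}{\kappa\gamma^2}\le\frac{A}{\kappa^2\gamma}+\frac{u}{\kappa\gamma^2}.$$
Summing this bound, and using the block of gain $d$ for a lower bound,
$$\kappa uN\le\sum_{i\in\mathcal S}a_i\le\frac{9N(\gamma A+u)}{\kappa^2}. \tag{4}$$

Every weight of $j$ satisfies $|W_i|\le Cz$, where $C=1/(\lambda\kappa^2\gamma^2)$. Hoeffding's inequality then shows that, for any product distribution and any $x>0$ independent of $N$,
$$\mathbb Ef\le-xNz\ \Rightarrow\ \mathbb E\sigma(f)\le e^{-xNz/2}+e^{-\Omega(N)}. \tag{5}$$
Symmetrically, $\mathbb Ef\ge xNz$ gives the same bound for $\mathbb E[1-\sigma(f)]$.

**Step 3: the scale is not too small.** Under $K$ we have $\mathbb E|f|\le2CpNz$. Since $\sigma(f)\ge\frac12e^{-|f|}$, Jensen's inequality gives
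$$z\ge A\ge\kappa\gamma p^2s_K\ge\tfrac12\kappa\gamma p^2e^{-2CpNz}.$$
If $Nz<(\ln N)/(4Cp)$, this would give $Nz\ge\frac12\kappa\gamma p^2\sqrt N$, a contradiction for large $N$. Hence
$$Nz\ge\frac{\ln N}{4Cp}. \tag{6}$$

**Step 4: the silent block bounds $t$.** Write $w_+=\max(w,0)$. We claim that
$$\zeta\kappa^2t\le\lambda w_++\frac{9(\gamma A+u)}{\kappa^2}+\gamma z. \tag{7}$$
By (3) and (4), for every $h$,
$$\frac\lambda N\,\mathbb E[f(v')\mid h]\le\lambda w_+-\zeta\kappa^2t+\frac{9(\gamma A+u)}{\kappa^2}.$$
If (7) failed, every reconstruction would have mean field at most $-\gamma Nz/\lambda$. For $p\le\gamma/(16C\lambda)$, (5) and (6) would then give $t\le N^{-2}+e^{-\Omega(N)}\le\gamma z$. But $t\le\gamma z$ implies (7), so the claim holds.

**Step 5: the anchor weight exceeds $\gamma z/\lambda$.** Suppose instead that $\lambda w\le\gamma z$. Then $A\le t+\gamma z$, and (7) gives $t\le(11\gamma z+9u)/(\zeta\kappa^4)$. Therefore
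$$z\le\gamma z+2t+u\le\frac{23\gamma z+19u}{\zeta\kappa^4}.$$
By the choice of $\gamma$, this implies
$$z\le\frac{38u}{\zeta\kappa^4}. \tag{8}$$
In particular $\kappa u\ge3\gamma z$. Using $\lambda w\ge-z$ and the lower bound in (4), the mean field under $K$ satisfies
$$\lambda\,\mathbb E_Kf\ge pN(-\gamma z+\kappa u-9\gamma^2z)\ge\gamma pNz .$$
By (5) and (6), $s_K\ge\frac12$ for large $N$. So $z\ge\kappa\gamma p^2/2$. On the other hand, (8) gives $z=O(p^3)$. This is a contradiction for small $p$.

**Step 6: conclusion.** All weights are at least $-t/\lambda\ge-z/\lambda$. By Step 5,
$$\lambda\,\mathbb E_Df\ge N(\gamma-9\gamma^2)z\ge\gamma Nz/2 .$$
Thus $s_D=1-o(1)$ by (5) and (6). It follows that $A\ge1-3p-o(1)$, and (3) gives
$$\lambda w\ge A-(1-\kappa)\ge\kappa/2 .$$

Since $w>0$, anchor units are reconstructed with mean at least $\frac12$. Using $|\lambda W_i|\le1$ elsewhere, we obtain the following lower bounds on $\lambda\,\mathbb Ef/N$:

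- $\kappa/4-\zeta-9\gamma^2\ge\kappa/8$ for every reconstruction;
- $\kappa/2-9\gamma^2\ge\kappa/4$ for $D$;
- $p(\gamma\kappa/2-9\gamma^2)\ge p\gamma\kappa/4$ for $K$ and for the probe of the other color.

Hoeffding's inequality completes the proof. ∎

### B.2 Proof of Proposition 3

**Item 1.** Let $i$ belong to a signal block $B$ owned by $j$, and write $m=m_B$. Lemma 2 applies to every hidden unit $j'$ joined to $B$.

The component $D$ contributes $\mu_B-o(1)$ to $\mathbb E[v_ih_{j'}]$. The other components contribute at most $3p^2$. Also, $h'_{j'}=1$ with probability $1-o(1)$. For large $N$ we therefore have
$$\lambda W_{ij'}=\mu_B-\mathbb E[v'_i]+O(p^2).$$
The main term does not depend on $j'$. So all weights at $i$ equal $x:=W_{ij}$ up to $O(p^2)$.

Up to probability $o(1)$, unit $j'$ is off only on its own probe, which happens with probability $p(1-s_{j'})$. When $m=2$ these events are disjoint, because the two units have different colors. Put $q=p\sum_{j'\sim B}(1-s_{j'})$. Then
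$$\mathbb E[v'_i]=\tfrac12+(1-q)\,g(mx)+q\,g((m-1)x)+O(p^2).$$
Substituting the definition of $\mu_B$,
$$\lambda x+g(mx)=\lambda\omega_B+g(m\omega_B)+q\,[g(mx)-g((m-1)x)]+O(p^2).$$
The left side has derivative at least $\lambda$ in $x$, so $x=\omega_B+O(p)$. A Taylor expansion now gives $x=\omega_B+q\psi_B+O(p^2)$.

**Item 2.** Among the neighbors of $j$, the probe $Q_{\chi(j)}$ is supported on the signal blocks that $j$ owns. By item 1, equation (1) and the choice of the arc gains, its mean field is
$$\begin{aligned}\mathbb Ef_j&=\gamma^2Np^3\Big[\ell_j(\mathbf 1)-\beta_{jj}(1-s_j)-\sum_{j'\to j}\beta_{jj'}(1-s_{j'})+O(p)\Big]\\&=\gamma^2Np^3\,[\ell_j(s)+O(p)].\end{aligned}$$
Choose $p$ so that the error term is at most $\delta/2$. If $\ell_j(s)\ge\delta$, the mean field is at least $\gamma^2Np^3\delta/2$, and Hoeffding's inequality gives $s_j=1-o(1)$. The case $\ell_j(s)\le-\delta$ is symmetric. ∎

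## C Deferred materials from Section 4

**Proof of Theorem 4.** Apply the construction to one node with $\ell(s)=\frac12-s$, taking $\delta=\frac1{10}$. The RBM has one hidden unit, joined to all visible units. Let $W$ be any fixed point. Proposition 3 gives $s\in[\frac13,\frac23]$.

Let $Q$ be the node's own probe and $y$ its profile. Put $\nu=\mathbb E_Q\,\sigma'(f)$. In this proof $p$ is fixed, and asymptotic notation may depend on it.

**The probe is sensitive.** By (1), some gain is positive. By Proposition 3, the weights on that block are bounded away from zero. So under $Q$, the field $f$ is a sum of independent terms of size at most $1/\lambda$, with variance $V=\Theta(N)$.

We have $|\mathbb Ef|\le3\sqrt V$ for large $N$. Otherwise, Chebyshev's inequality would put $s$ outside $[\frac13,\frac23]$.

By the Berry–Esseen theorem, the distribution function of $f$ is within $C_0/(\lambda\sqrt V)$ of that of the Gaussian with the same mean and variance, where $C_0$ is an absolute constant. Let $\varphi$ be the standard normal density, and set $R=(C_0/\lambda+1)/\varphi(4)$. For large $N$,
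$$\Pr(|f|\le R)\ge\frac{2R\varphi(4)-2C_0/\lambda}{\sqrt V}=\frac2{\sqrt V}.$$
Hence $\nu\ge2\sigma'(R)/\sqrt V$, and $N\nu\to\infty$.

**The Jacobian is nearly of rank one.** Let $P=\mathbb E\sigma(f(v))$ under the data. For $h\in\{0,1\}$, let $U_h=\mathbb E[v'\sigma(f(v'))\mid h]$. Then
$$F=\mathbb E[v\sigma(f)]-(1-P)U_0-PU_1-\lambda W,$$
and so
$$DF=\mathbb E\big[\sigma'(f)\,(v-U_1+U_0)\,v^\top\big]-(1-P)\,DU_0-P\,DU_1-\lambda I .$$

Write $U_h=\sigma(hW)-\mathbb E[v'(1-\sigma(f(v')))\mid h]$. Each entry of the last term, and each of its partial derivatives, is at most $2\,\mathbb E[1-\sigma(f(v'))\mid h]$ in absolute value. This is $e^{-\Omega(N)}$ by Lemma 2. Thus $U_1-U_0=g(W)+e^{-\Omega(N)}$, and both $DU_h$ have bounded operator norm.

Since $\sigma'\le1-\sigma$, Lemma 2 also makes the data components other than $Q$ negligible. In operator norm,
$$DF=p\,\mathbb E_Q\big[\sigma'(f)(v-g(W))v^\top\big]+O(1).$$

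Put $\xi=v-y$. Its covariance is at most $I/4$, and $\sigma'\le\frac14$. By Cauchy–Schwarz,
$$\|\mathbb E_Q[\sigma'(f)\xi]\|_2\le\sqrt\nu/4,\qquad \|\mathbb E_Q[\sigma'(f)\xi\xi^\top]\|\le1/16 .$$
Both $y$ and $y-g(W)$ have Euclidean norm $O(\sqrt N)$. Setting $x=p\nu\,(y-g(W))$, we obtain
$$DF=xy^\top+L,\qquad \|L\|=O(1+\sqrt{N\nu})=o(N\nu).$$

**A positive eigenvalue.** By Proposition 3 and the third equation of (1), for $p$ chosen small enough,
$$y^\top(y-g(W))\ge-y^\top g(W)\ge\gamma^2Np^2/2 .$$
So $\Lambda:=y^\top x=\Theta(N\nu)$. Also $\|x\|_2\|y\|_2=O(\Lambda)$ and $\|L\|=o(\Lambda)$.

For $\theta\in[\Lambda/2,2\Lambda]$, the matrix $\theta I-L$ is invertible, and a Neumann series gives
$$y^\top(\theta I-L)^{-1}x=\Lambda/\theta+o(1).$$
This continuous function of $\theta$ is $2+o(1)$ at one endpoint and $\frac12+o(1)$ at the other. It therefore equals $1$ at some $\theta>0$. At that value,
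$$\det(\theta I-DF)=\det(\theta I-L)\,\big(1-y^\top(\theta I-L)^{-1}x\big)=0 .$$
All estimates are uniform over fixed points, so one sufficiently large $N$ proves item 1.

**Almost no trajectory converges.** The map $F$ is smooth, and the formula above shows that $DF$ is bounded on the whole space. Choose $\eta_0\le1/\lambda$ with $\eta_0\sup\|DF\|<1$. Trajectories are bounded because $\|G\|_\infty\le1$.

Both $W\mapsto W+\eta F(W)$ and the time-one map of the flow have everywhere nonsingular Jacobians. A convergent trajectory must converge to a zero of $F$. There, the two maps have the eigenvalues $1+\eta\theta>1$ and $e^\theta>1$, respectively. Lemma 7 gives item 2. ∎

## D Deferred materials from Section 5

**Proof of Theorem 5.** Take a Pure-Circuit instance as in Lemma 8. Give each node an affine form according to the gate that outputs it:

- the output of NOT$(u)$ has form $\frac12-s_u$;
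- the output of NOR$(u,u')$ has form $\frac12-s_u-s_{u'}$;
- the two outputs of PURIFY$(u)$ have forms $s_u-\frac13$ and $s_u-\frac23$.

This is a threshold network. Apply the construction with $\delta=\frac1{40}$. The numbers $p$ and $N$ are constants, and the profile entries come from a fixed finite set of rationals. Set $\Delta=2N$.

**A dataset of constant size.** Let $S_j$ be the set of visible units within graph distance three of $j$. The state $s_j$, and $F$ on the edges of $j$, depend on each data component only through its marginal on $S_j$.

Since degrees are bounded, we can greedily color the visible units with a constant number $k$ of colors so that the units of each $S_j$ have distinct colors. Let $n$ be a common denominator of the profile entries. For each component, with profile $y$, and each $X\in\{1,\dots,n\}^k$, form the example
$$v_i=\mathbf 1\{X_{\mathrm{color}(i)}\le ny_i\}.$$
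Repeat these examples in proportion to the masses of the components. Every marginal on an $S_j$ is unchanged, so $F$ and $s$ are unchanged. The number $M$ of examples is constant, and the construction takes polynomial time.

**A constant accuracy.** We claim that there is $\epsilon>0$, independent of the instance, such that every $\epsilon$-fixed point gives a $\frac1{20}$-equilibrium at every node.

Suppose not. Then there is a sequence of instances, nodes $j$ and $\epsilon_n$-fixed points that violate the condition at $j$, with $\epsilon_n\to0$. The ball of radius six around $j$, labeled with its blocks and profiles, has only finitely many isomorphism types. All weights are bounded by $(1+\epsilon_n)/\lambda$. Passing to a subsequence, we may assume that the type is fixed and that the weights in the ball converge to values in $[-1/\lambda,1/\lambda]$.

The ball determines $F$ on the edges of $j$ and of its in-neighbors, and it determines their states. Place the limiting weights in one instance of this type, with zeros elsewhere. The hypotheses of Proposition 3 then hold at $j$. By continuity, either $\ell_j\ge\frac1{20}$ and $s_j\le\frac{19}{20}$, or $\ell_j\le-\frac1{20}$ and $s_j\ge\frac1{20}$. Both cases contradict a $\frac1{40}$-equilibrium, which proves the claim.

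**Decoding.** Given an $\epsilon$-fixed point, compute each $s_j$ to within $0.01$. Assign $0$ if the estimate is at most $0.1$, assign $1$ if it is at least $0.9$, and assign $\bot$ otherwise.

A node assigned $0$ has $s_j\le0.11$, and a node assigned $1$ has $s_j\ge0.89$. Conversely, a node is assigned $1$ if $\ell_j\ge\frac1{20}$, and $0$ if $\ell_j\le-\frac1{20}$.

Whenever the assigned inputs of a gate determine its output, the corresponding form has the required sign and absolute value at least $0.2$. For PURIFY, the first output is $1$ if $s_u\ge\frac12$, and the second is $0$ otherwise, so one output always lies in $\{0,1\}$. All gates are satisfied, which proves hardness.

**Membership.** For any fixed $\lambda,\Delta,\epsilon$, each coordinate of $G$ is an average over the examples of a bounded-size polynomial in values of $\sigma$. Replace $\sigma$ by a rational piecewise linear function with values in $[0,1]$, accurate enough that the resulting map $\tilde G$ is within $\epsilon/2$ of $G$ on $\mathcal C$.

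The map $\tilde G/\lambda$ sends $\mathcal C$ into itself, has a bounded Lipschitz constant, and is exactly computable in polynomial time. By Lemma 9, finding $W$ with $\|\tilde G(W)/\lambda-W\|_\infty\le\epsilon/(2\lambda)$ is in PPAD. Any such $W$ is an $\epsilon$-fixed point. ∎

## E Auxiliary lemmas

**Lemma 6.** *Every nonempty open interval of positive numbers contains $\omega_1,\omega_2,\omega_3$ for which the vectors $(\omega_r,g(\omega_r),\psi_1(\omega_r))$ are linearly independent.*

*Proof.* Otherwise a nontrivial relation $c_0\omega+c_1g(\omega)+c_2g(\omega)/(\lambda+g'(\omega))=0$ holds on the interval. By analyticity it holds on $\mathbb R$. The last two terms are bounded, so $c_0=0$. Then $c_1+c_2/(\lambda+g'(\omega))=0$ for $\omega\neq0$. Since $g'$ is not constant, $c_1=c_2=0$, a contradiction. ∎

**Lemma 7** ([18], Theorem 2). *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $\det D\Phi\ne0$ everywhere. The points whose iterates converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a set of measure zero.*

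A Pure-Circuit instance is a set of nodes, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- NOT outputs $1$ on input $0$, and $0$ on input $1$.
- NOR outputs $1$ if both inputs are $0$, and $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and if the input lies in $\{0,1\}$, both outputs equal it.

The interaction graph has an arc from each input of a gate to each of its outputs.

**Lemma 8** ([8], Corollary 2.3). *Pure-Circuit with these gates is PPAD-complete, even when the interaction graph is bipartite and has total degree at most three.*

**Lemma 9** (see [19]). *Consider a family of self-maps of rational boxes that are computable in polynomial time at rational points and have polynomially bounded Lipschitz constants. Given such a map $\Phi$ and a rational $\epsilon>0$, finding $x$ with $\|\Phi(x)-x\|_\infty\le\epsilon$ is in PPAD.*
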